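\documentclass[10pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\def\E{\mathbb{E}}\def\P{\mathbb{P}}\def\R{\mathbb{R}}
\def\e{\varepsilon}\def\a{\alpha}\def\d{\delta}\def\th{\theta}\def\ka{\kappa}
\def\cA{\mathcal{A}}\def\cB{\mathcal{B}}\def\cD{\mathcal{D}}\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}\def\cK{\mathcal{K}}\def\cM{\mathcal{M}}\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}\def\cR{\mathcal{R}}\def\cT{\mathcal{T}}\def\cW{\mathcal{W}}
\def\bS{\mathbf{S}}\def\1{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

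\begin{document}

\title{\bf Critical population sizes for mean field optimal switching\\ with a hidden two-time-scale Markov chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the optimal switching of $N$ interacting diffusions whose drifts are modulated by a common hidden Markov chain. The chain moves at rate $1/\e$ inside finitely many irreducible classes and at rate of order one between them. We assume bounded Lipschitz data, constant positive switching costs, a constant fast generator and a rank condition on the observed signals. We show that the joint limit $N\to\infty$, $\e\to0$ of the value is governed by the numbers $N^k\e^{k-1}$. Two classes whose signals first differ in their correlations of order $k$ can be told apart instantly when this number diverges. When it has a positive finite limit, a Brownian motion appears in the limiting belief. Its covariance depends on the population law and is given by $k-1$ Lyapunov equations. If the classes are identifiable, this describes every subsequential limit, and the averaged problem with observed classes is recovered above the last threshold. Explicit examples show that each threshold $N\asymp\e^{-(1-1/k)}$, $k\ge2$, occurs.
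\end{abstract}

\noindent{\bf MSC2020.} 49N80, 93E11, 93E20, 60J27, 60F05.

\smallskip
\noindent{\bf Keywords.} Mean field optimal switching, two-time-scale Markov chain, Wonham filter, finite population, phase transition.

\section{Introduction}

The two-time-scale method is a standard way to reduce a control problem with many regimes. States between which the chain moves quickly are merged into one class, and the coefficients are averaged over that class; see Yin \& Zhang \cite{YZ}, and Tao, Wu \& Zhang \cite{TWZ} for optimal switching. Chen, Li \& Wu \cite{CLW} carried the method over to mean field optimal switching, with the trading of many stocks in mind. Their value function has two measure arguments, the population law $m$ and the law $l$ of the regime. They note that $l$ can express uncertainty about the market, and they propose finite dimensional approximation as the next step.

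This leads to the question studied here. Suppose that the regime is uncertain and must be inferred from the population, as it is inferred from a price in Dai, Zhang \& Zhu \cite{DZZ}. Which reduced problem approximates a system of $N$ agents at time scale $\e$? If $N\to\infty$ first, the law of large numbers reveals the fast signal. If $\e\to0$ first, averaging hides everything except its mean. We show that a whole hierarchy of limits lies between these two.

Finite population limits with regime switching were obtained by Nguyen, Yin \& Hoang \cite{NYH}, who allow two time scales but have no control, and by Bayraktar, Cecchin \& Chakraborty \cite{BCC} for an observed chain. For stopping we refer to Talbi, Touzi \& Zhang \cite{TTZ} and Cardaliaguet, Jackson \& Souganidis \cite{CJS}. Dumitrescu, Gutierrez Pineda \& Tankov \cite{DGT} average a fast common noise in mean field games. Partial observation in large populations is treated, with a single time scale, by Palmer \cite{Pal}, Fuhrman, Pham \& Rud\`a \cite{FPR} and Bayraktar \& Kara \cite{BK}.

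On the filtering side, the reductions of Kushner \cite{Kus}, Zhang, Yin \& Moore \cite{ZYM} and Imkeller et al.\ \cite{INPY} keep the observation noise fixed. This corresponds to fixed $N$, and only the averaged signal survives. Two other lines of work are close to our mechanism. Chigansky \cite{Chi} describes the Gaussian fluctuations of the filter of an ergodic chain in strong noise, which correspond to one step of our recursion. In statistics, the first mismatched moment is known to decide the sample complexity at low signal-to-noise ratio, see \cite{APS,BNR}. That principle explains our exponents. The planner sees about $1/\e$ mixing times, each with signal-to-noise ratio $N\e$. Correlations of order $k$ should therefore carry an amount of information $\e^{-1}(N\e)^k$.

Our contributions are as follows. They hold under Assumption \ref{ass}, for a regime that enters the state equation only through the drift.

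(i) If $N^{k-1}\e^{k-2}\to\infty$ and $N^k\e^{k-1}\to\th<\infty$, the value of the $N$-agent problem converges to that of a mean field switching problem in the variables $(m,l)$. In this problem the correlations of order less than $k$ are observed exactly. Those of order $k$ are observed in Brownian noise, with an explicit intensity that the planner influences by switching. (ii) If the classes are identifiable, these limits and the averaged problem with observed classes exhaust all subsequential limits. (iii) Without switching, and with every mode occupied, the planner's belief about the class converges as well. To our knowledge this is new already for an uncontrolled Wonham filter. (iv) In solvable examples the limiting value along $N=\e^{-r}$ jumps at $r=\frac12,\frac23,\frac34,\dots$, with any prescribed finite number of steps.

The main difficulty is that the belief is driven by $N$ Brownian motions, so that its bracket is a priori of order $N$. We show that the necessary cancellations propagate along a chain of subspaces, uniformly over the strategies. The tool is an iterated version of the perturbed test function method of \cite{Kus}.

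Section \ref{s2} presents the problem, the limit system and the main theorem. Section \ref{s3} studies the filter. Section \ref{s4} proves the theorem and solves the examples, and Section \ref{s5} concludes. Two routine lemmas are proved in the Appendix.

\medskip
\noindent{\bf Notations.} On a finite set, measures are row vectors with the $\ell^1$ norm $|\cdot|$, and functions are column vectors. The restriction of a measure $v$ to a set $K$ is $v\1_K$. For $v\ge0$ we put $v^\circ=v/|v|$, with an arbitrary probability vector for $v=0$. For $v,w\ge0$,
\begin{equation}\label{norm}
|v|\,|v^\circ-w^\circ|\le2|v-w|.
\end{equation}
We write $A\odot B$ for the entrywise product and $A:B=\mathrm{tr}(AB^\top)$. Constants $C$ do not depend on $N$, $\e$ or the time grids. Filtrations are augmented.

\section{The switching problem with a hidden chain}\label{s2}

\subsection{Formulation}

Fix $T<\infty$ and a finite set $\cN$ of modes. We equip $\bS=\R^d\times\cN$ with the distance
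\[
d_\bS\big((x,i),(x',i')\big)=1\wedge\big(|x-x'|+\1_{i\ne i'}\big).
\]
The associated $1$-Wasserstein distance $\cW$ metrizes weak convergence on $\cP(\bS)$.

The regime $\a$ takes values in a finite set $\cM=\cM_1\cup\dots\cup\cM_L$ with at least two elements. Its \emph{class} $\bar\a_t$ is the index $c$ with $\a_t\in\cM_c$. When the population law is $m$, its generator is
\[
\e^{-1}\tilde Q+\hat Q(m).
\]
Both $\tilde Q$ and $\hat Q(m)$ are generators. The matrix $\tilde Q$ is constant and block diagonal, with irreducible blocks $\cM_c$ and stationary laws $\nu^c$. Let $\nu$ be the matrix with rows $\nu^c$ and $\Lambda$ the matrix with columns $\1_{\cM_c}$. Set
\[
P=\Lambda\nu,\qquad R_\tau=e^{\tau\tilde Q}-P,\qquad \bar Q(m)=\nu\hat Q(m)\Lambda .
\]
Then $R_\tau\to0$ exponentially fast as $\tau\to\infty$.

Agent $a\in\{1,\dots,N\}$ has state $Y^a=(X^a,I^a)\in\bS$ and signal $Z^a\in\R^d$. With $\mu^N_t=\frac1N\sum_a\d_{Y^a_t}$ and independent Brownian motions $W^a$,
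\begin{equation}\label{dyn}
dX^a_t=b(Y^a_t,\mu^N_t)\,dt+\sigma(Y^a_t,\mu^N_t)\,dZ^a_t,\qquad
dZ^a_t=\beta(\a_t,Y^a_t,\mu^N_t)\,dt+dW^a_t .
\end{equation}
The matrix $\sigma$ may be degenerate. The planner observes the filtration $\mathbb G=(\cG_t)$ of $Z=(Z^1,\dots,Z^N)$. If $\sigma$ is invertible, this amounts to observing the states. The configuration $Y_{0-}$ is deterministic, and $\a_0$ has law $p^N$.

A \emph{strategy} is any $\mathbb G$-adapted c\`adl\`ag process $I$ on $[0,T]$ with values in $\cN^N$. The value is
\begin{equation}\label{VN}
V^N=\sup_I\E\Big[\int_0^TF(\a_t,\mu^N_t)\,dt+H(\bar\a_T,\mu^N_T)-\frac1N\sum_a\sum_{0\le t\le T}g_{I^a_{t-}I^a_t}\Big].
\end{equation}

\begin{assum}\label{ass}
{\rm(i)} $b,\sigma,\beta,\hat Q,F,H$ are bounded and Lipschitz for $d_\bS$ and $\cW$.

{\rm(ii)} $g_{ii}=0$, $g_{ii'}>0$ for $i\ne i'$, and $g_{ii''}\le g_{ii'}+g_{i'i''}$.

{\rm(iii)} For each $i\in\cN$ there is a subspace $E_i\subset\R^\cM$ which contains the constants and all coordinates of the functions $\beta(\cdot,x,i,m)$. Every $\phi\in E_i$ satisfies
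\[
\phi=w_0(x,m)+w_1(x,m)\cdot\beta(\cdot,x,i,m)\quad\text{for all }(x,m),
\]
for some bounded Borel functions $w_0,w_1$. We put $E=\sum_iE_i$.
\end{assum}

Condition (iii) says that the features of the regime which an agent senses depend only on its mode. It holds whenever $\beta=\beta(q,i)$. It also covers $dX^a=[b(Y^a,\mu^N)+b_1(\a,I^a)]dt+\sigma(Y^a,\mu^N)dW^a$ with $\sigma^{-1}$ bounded.

We construct the system by the usual change of measure. Under a reference probability, let $Z$ be a Brownian motion independent of $\a_0$ and of two marked Poisson clocks with rates $C_0/\e$ and $C_0$, where $C_0$ is large. A strategy determines $X$ through the first equation in \eqref{dyn}. At the rings of the two clocks, $\a$ moves according to $\mathrm{Id}+\tilde Q/C_0$ and $\mathrm{Id}+\hat Q(\mu^N_{t-})/C_0$ respectively. Girsanov's theorem gives a measure $\P$ under which \eqref{dyn} holds, and $W$ is a Brownian motion for the filtration
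\begin{equation}\label{Fplus}
\mathcal F^+_t=\cG_t\vee\sigma(\a_0,\text{ both clocks on }[0,T]).
\end{equation}

\subsection{Limit system}

Let $\cB_0$ be the space of constants. For $j\ge1$, let $\cB_j\subset\R^\cM$ be the span of the functions
\[
e^{\tau_0\tilde Q}\phi_1e^{\tau_1\tilde Q}\phi_2\cdots e^{\tau_{j-1}\tilde Q}\phi_j,\qquad \phi_r\in E,\quad \tau_r\ge0,
\]
where each $\phi_r$ acts by pointwise multiplication. The integral of such a function under $\nu^c$ is a $j$-point correlation of the stationary fast chain in class $c$. Clearly $E\subset\cB_1$ and $\cB_j\subset E\cdot\cB_j\subset\cB_{j+1}$. Each $\cB_j$ is invariant under $e^{\tau\tilde Q}$, hence under $P$ and $R_\tau$.

\begin{defn}
We write $c\sim_jc'$ if $\nu^c$ and $\nu^{c'}$ agree on $\cB_j$. The classes are \emph{identifiable} if $\sim_j$ is equality for some $j\ge1$. The least such $j$ is denoted by $k_*$.
\end{defn}

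Since $\cB_j$ determines $\cB_{j+1}$, the dimensions increase strictly until they become constant. Thus $k_*\le|\cM|-1$.

\begin{assum}\label{scal}
We let $N\to\infty$ with $\e=\e_N\to0$, and put $\th_j=N^j\e^{j-1}$. For a fixed $k\ge2$ we have $\th_{k-1}\to\infty$, and one of the following holds:
\[
{\rm(A)}\quad \th_k\to\th\in[0,\infty);\qquad\qquad{\rm(B)}\quad \sim_{k-1}\text{ is equality}.
\]
In case {\rm(B)} the value of $\th$ plays no role, and we take $\th=0$.
\end{assum}

The equivalence classes of $\sim_{k-1}$ are called \emph{cells}. Let $\Delta$ be the simplex on $\{1,\dots,L\}$. Let $\Delta_*$ be the compact set of those $l\in\Delta$ which are carried by a single cell, denoted by $\ka(l)$. Define matrices indexed by $\cM$ through
\begin{equation}\label{rec}
\begin{gathered}
G(m)_{qq'}=\int_\bS\beta(q,y,m)\cdot\beta(q',y,m)\,m(dy),\qquad
\cR A=\int_0^\infty R_\tau AR_\tau^\top d\tau,\\
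A_1(m)=G(m),\qquad A_{j+1}(m)=G(m)\odot\cR A_j(m),
\end{gathered}
\end{equation}
and the $L\times L$ matrix $\Gamma(m)=\nu A_k(m)\nu^\top$. The matrix $\cR A$ solves the Lyapunov equation
\begin{equation}\label{lyap}
\tilde Q\,\cR A+\cR A\,\tilde Q^\top=-R_0AR_0^\top .
\end{equation}
The $A_j$ and $\Gamma$ are bounded and Lipschitz in $m$. They are positive semidefinite by Schur's product theorem. Moreover $A_j(m)$ belongs to $\cB_j^{\otimes2}$, the span of the matrices $ff'^\top$ with $f,f'\in\cB_j$.

\begin{prop}\label{contrast}
Write $G(m)=\sum_r\phi_r\phi_r^\top$ with $\phi_r\in E$. If $c$ and $c'$ lie in the same cell, then
\[
(\Gamma_{cc}-2\Gamma_{cc'}+\Gamma_{c'c'})(m)=\sum_{r_1,\dots,r_k}\int_{\R_+^{k-1}}\big|(\nu^c-\nu^{c'})\big(\phi_{r_1}e^{\tau_1\tilde Q}\phi_{r_2}\cdots e^{\tau_{k-1}\tilde Q}\phi_{r_k}\big)\big|^2d\tau .
\]
If $m$ charges every mode, this number is positive if and only if $c\not\sim_kc'$.
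\end{prop}

\begin{proof}
Unfolding \eqref{rec} gives the formula with $R_\tau$ in place of $e^{\tau\tilde Q}$. Expand $R_\tau=e^{\tau\tilde Q}-P$. Under $\nu^c$, a term containing $P$ factors into correlations of order less than $k$, so it is the same for $c$ and $c'$. This proves the formula. If $m$ charges every mode, a measure that annihilates the constants and all $\phi_r$ annihilates $\beta(\cdot,y,m)$ for $m$-a.e.\ $y$, and hence every $E_i$. So the $\phi_r$ and the constants span $E$, and the last claim follows.
\end{proof}

For $l\in\Delta_*$ and a cell $K\neq\ka(l)$, put $J_K(m,l)=(l\bar Q(m))\1_K$, and let $J_{\ka(l)}=0$. Define
\[
D(l)=\diag(l)-l^\top l,\qquad \mathfrak b(m,l)=l\bar Q(m)-\sum_K\big(J_K-|J_K|\,l\big).
\]
Let $\bar b(K,y,m)=b(y,m)+\sigma(y,m)\nu^c(\beta(\cdot,y,m))$ for any $c\in K$. The choice of $c$ is irrelevant because $k\ge2$. In the absence of switching, the limit state $(m_t,l_t)\in\cP(\bS)\times\Delta_*$ solves, for all $\varphi\in C_b^2(\bS)$,
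\begin{align}
d\,m_t(\varphi)&=m_t\Big(\bar b(\ka(l_t),\cdot,m_t)\cdot\partial_x\varphi+\tfrac12\sigma\sigma^\top(\cdot,m_t):\partial^2_{xx}\varphi\Big)dt,\label{FP}\\
dl_t&=\mathfrak b\,dt+\sqrt\th\;dB_t\,\Gamma(m_t)^{1/2}D(l_t)+\sum_K\int_0^\infty\1_{\{z\le|J_K|\}}\big(J_K^\circ-l_{t-}\big)\,\mathfrak p_K(dt,dz).\label{bel}
\end{align}
Here $\mathfrak b$ and $J_K$ are evaluated at $(m_t,l_{t-})$. The row vector $B$ is a Brownian motion, and the $\mathfrak p_K$ are independent Poisson measures with intensity $dt\,dz$. The generator of \eqref{bel} is
\begin{equation}\label{gen}
\mathbb A^m\psi(l)=\mathfrak b\cdot\nabla\psi(l)+\frac\th2D(l)\Gamma(m)D(l):\nabla^2\psi(l)+\sum_K|J_K|\big(\psi(J_K^\circ)-\psi(l)\big).
\end{equation}
The drift and the jumps form the filter of a chain whose cell is observed without noise, as in Confortola \& Fuhrman \cite{CF}. The second order term is the new effect.

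A \emph{switching plan} at $m$ is a law $\gamma$ of $(x,i,i')\in\bS\times\cN$ whose $(x,i)$-marginal is $m$. Let $\Pi(m)$ be the set of such plans, $\gamma^+$ the $(x,i')$-marginal, and $g(\gamma)=\int g_{ii'}\,d\gamma$. With $\bar F(m,l)=l\nu F(\cdot,m)$ and $\bar H(m,l)=lH(\cdot,m)$, set
\[
M[\psi](m,l)=\max_{\gamma\in\Pi(m)}\{\psi(\gamma^+,l)-g(\gamma)\},\qquad
\cT_t\psi(m,l)=\E_{m,l}\Big[\int_0^t\bar F(m_u,l_u)\,du+\psi(m_t,l_t)\Big].
\]
The next lemma is proved in Appendix \ref{appA}.

\begin{lem}\label{stab}
{\rm(i)} For any predictable input in place of $m_t$, equation \eqref{bel} has a unique strong solution in $\Delta_*$. The system \eqref{FP}--\eqref{bel} has a unique strong solution.

{\rm(ii)} Let $l,l'$ solve \eqref{bel} with the same noises and with inputs $\mu,\mu'$. Let $\zeta$ be the first time their cells differ. Then
\[
\sup_{t\le T}\E|l_t-l'_t|+\P(\zeta\le T)\le C\,\E|l_0-l_0'|+C\Big(\E\int_0^{T\wedge\zeta}\cW(\mu_t,\mu'_t)\,dt\Big)^{1/2}.
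\]

{\rm(iii)} If $\psi$ is bounded and continuous, then $\cT_t\psi$ and $M[\cT_t\psi]$ are bounded and continuous in $(t,m,l)\in[0,T]\times\cP(\bS)\times\Delta_*$.
\end{lem}

We define the limit value by dynamic programming, in the manner of Nisio \cite{Nis}. For a partition $\cD=\{0=t_0<\dots<t_n=T\}$ with mesh $|\cD|$, let
\begin{equation}\label{DP}
U^\cD_n=M[\bar H],\qquad U^\cD_r=M\big[\cT_{t_{r+1}-t_r}U^\cD_{r+1}\big].
\end{equation}
Functions on $\cP(\bS)\times\Delta_*$ are extended to $l\in\Delta$ by revealing the cell:
\begin{equation}\label{ext}
\psi(m,l)=\sum_Kl(K)\,\psi\big(m,(l\1_K)^\circ\big).
\end{equation}
Finally, $V_{k,\th}=\sup_\cD U_0^\cD$ on $\cP(\bS)\times\Delta$.

\subsection{Main result}

\begin{thm}\label{main}
Let Assumptions \ref{ass} and \ref{scal} hold. Suppose that $\mu^N_{0-}\to m^0$ and $p^N\Lambda\to l^0\in\Delta$.

{\rm(i)} We have $V^N\to V_{k,\th}(m^0,l^0)$. Moreover $0\le V_{k,\th}-U_0^\cD\le C|\cD|^{1/4}$ for every partition $\cD$.

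{\rm(ii)} Suppose that no agent switches and that $m^0$ charges every mode. Then the finite dimensional distributions of $\big(\mu^N_t,\P(\bar\a_t\in\cdot\,|\,\cG_t)\big)_{0<t\le T}$ converge to those of \eqref{FP}--\eqref{bel}, where $m_0=m^0$, and $l_0=(l^0\1_K)^\circ$ with probability $l^0(K)$.
\end{thm}

\begin{rem}\label{all}
For identifiable classes the theorem covers every sequence $\e_N\to0$, up to subsequences. Indeed, we may assume that $\th_1=N,\th_2,\dots,\th_{k_*}$ converge in $[0,\infty]$. If all the limits are infinite, (B) holds with $k=k_*+1$. Otherwise (A) holds at the first index with a finite limit.

In case (B), $l_t$ is the Dirac mass at a chain with generator $\bar Q(m_t)$. The limit is then the averaged switching problem with observed classes, the counterpart for a common regime of the limit system in \cite{CLW}. It is obtained whenever $N\gg\e^{-(1-1/k_*)}$. In particular the relative size of $N$ and $1/\e$ is irrelevant when the mean signals separate the classes. The thresholds concern classes with equal mean signals, such as a calm and a turbulent market with the same trend.
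\end{rem}

\section{Asymptotics of the filter}\label{s3}

From now on the hypotheses of Theorem \ref{main} are in force. We consider strategies for which the number of switches per agent has an expectation bounded uniformly in $N$. The constants may depend on this bound. We write $\mu$ for $\mu^N$ in this section, and
\[
s=N\e,\qquad\text{so that}\qquad\th_{j+1}=s\th_j .
\]
In case (A) we have $s^{k-1}=\th_k/N\to0$. We may then assume that $s\le1$, whence $\th_j\le N$.

\subsection{Filtering equation}

Let $\ka_t$ be the cell of $\bar\a_t$, and let $\mathbb H=(\cH_t)$ be the filtration of $(Z,\ka)$. We first study the filter of an observer who is told the cell:
\[
\pi_t=\P(\a_t\in\cdot\,|\,\cH_t),\qquad l^N_t=\pi_t\Lambda\in\Delta_* .
\]
We identify a cell with the corresponding subset of $\cM$ and write $\beta^a_t=\beta(\cdot,Y^a_t,\mu_t)$.

Under the reference probability, $\a$ is a Markov chain conditionally on $Z$. The Kallianpur--Striebel formula therefore gives $\pi=\rho^\circ$, where between the jumps of $\ka$
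\[
d\rho=\big(\rho(\e^{-1}\tilde Q+\hat Q(\mu))\big)\1_{\ka}\,dt+\sum_a(\rho\beta^a)\cdot dZ^a ,
\]
and $\rho$ is replaced by $(\rho\hat Q(\mu))\1_K$ when $\ka$ jumps to $K$. Here $\rho\beta^a$ is a pointwise product. The innovations $\hat W^a=Z^a-\int\pi(\beta^a)\,dt$ are independent $\mathbb H$-Brownian motions, see \cite{LS}. Normalizing, we obtain for $f\in\R^\cM$
\begin{equation}\label{KS}
d\pi_t(f)=\pi_t\big(\e^{-1}\tilde Qf+\hat Q(\mu_t)f\big)dt+\sum_a\Cov_{\pi_t}(f,\beta^a_t)\cdot d\hat W^a_t+d\mathbb M^d_t(f).
\end{equation}
The martingale $\mathbb M^d$ is the compensated sum of the jumps. For each cell $K\ne\ka_{t-}$, the filter jumps to $(\mathsf J^K_t)^\circ$ at the bounded rate $|\mathsf J^K_t|$, where $\mathsf J^K_t=(\pi_{t-}\hat Q(\mu_{t-}))\1_K$.

The following estimates are proved in Appendix \ref{appB}.

\begin{lem}\label{basic}
{\rm(i)} Let $(u_r)$ be a grid of step $\d$ in $[0,T]$. Let $\omega^a_r$ be the supremum of $d_\bS(Y^a_u,Y^a_{u_r})+\cW(\mu_u,\mu_{u_r})$ over $u\in[u_r,u_{r+1})$. Then $\frac1N\sum_{a,r}\d\,\E\,\omega_r^a\le C\sqrt\d$.

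{\rm(ii)} For $t\le T$ and any bounded Lipschitz function $\varphi(q,y,m)$,
\[
\frac1N\sum_a\E\Big|\int_0^t(\pi_u-l^N_u\nu)\big(\varphi(\cdot,Y^a_u,\mu_u)\big)du\Big|^2\to0 .
\]

{\rm(iii)} In case {\rm(A)}, $\E|\pi_t-l^N_t\nu|^2\to0$ for every $t>0$.
\end{lem}

\subsection{The diffusion term}

In this subsection (A) holds. Let $\eta_t$ be the matrix whose rows are the signed measures
\[
\eta^c_t(f)=\Cov_{\pi_t}(\1_{\cM_c},f),
\]
and put $|\eta|_j=\max_c\sup\{|\eta^c(f)|:f\in\cB_j,\ \|f\|_\infty\le1\}$. These seminorms are bounded and nondecreasing in $j$. By \eqref{KS}, the continuous martingale part of $l^N$ has bracket
\begin{equation}\label{br}
N\int_0^t\eta_uG(\mu_u)\eta_u^\top du=\th_1\int_0^t\eta_uA_1(\mu_u)\eta_u^\top du .
\end{equation}
For $f\in\cB_{k-1}$ the function $Pf$ is constant on each cell. Since $\pi_t$ is carried by one cell, we have the exact cancellation
\begin{equation}\label{canc}
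\eta_tPf=0,\qquad f\in\cB_{k-1}.
\end{equation}

\begin{lem}\label{ito}
Fix $1\le j<k$ and $A\in\cB_j^{\otimes2}$. The bounded process $\Psi=\eta(\cR A)\eta^\top$ satisfies
\begin{equation}\label{key}
d\Psi=\Big[-\frac1\e\,\eta A\eta^\top+N\,\eta\big(G(\mu)\odot\cR A\big)\eta^\top+O\big(1+N|\eta|_j|\eta|_{j+1}\big)\Big]dt+d\mathbb M,
\end{equation}
where $\mathbb M$ is a martingale whose entries satisfy $d\langle\mathbb M\rangle\le C(1+N|\eta|_j^2)\,dt$.
\end{lem}

\begin{proof}
We have $\tilde Q\1_{\cM_c}=0$ and $\tilde Q(\1_{\cM_c}f)=\1_{\cM_c}\tilde Qf$. Apply \eqref{KS} to $\eta^c(f)=\pi(\1_{\cM_c}f)-\pi(\1_{\cM_c})\pi(f)$. Between jumps,
\begin{align*}
d\eta^c(f)={}&\Big[\frac1\e\eta^c(\tilde Qf)-\sum_a\eta^c(\beta^a)\cdot\Cov_\pi(f,\beta^a)+O(1)\Big]dt\\
&+\sum_a\big[\eta^c(f\beta^a)-\pi(\beta^a)\eta^c(f)-\pi(f)\eta^c(\beta^a)\big]\cdot d\hat W^a .
\end{align*}
Let $f,f'\in\cB_j$. The sum in the drift is $O(N|\eta|_1)$. The coefficient of $d\hat W^a$ is $\eta^c(f\beta^a)+O(|\eta|_j)$, and $\eta^c(f\beta^a)=O(|\eta|_{j+1})$. Also
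\[
\sum_a\eta^c(f\beta^a)\cdot\eta^{c'}(f'\beta^a)=N\,\eta^c\big(G(\mu)\odot ff'^\top\big)(\eta^{c'})^\top .
\]
Write $\cR A$ as a finite sum of matrices $ff'^\top$ with $f,f'\in\cB_j$, and use the product rule. By \eqref{lyap} and \eqref{canc}, the terms with the factor $1/\e$ add up to $-\e^{-1}\eta R_0AR_0^\top\eta^\top=-\e^{-1}\eta A\eta^\top$. The jumps have bounded size and rate, so they contribute $O(1)$ to the drift and to the bracket.
\end{proof}

\begin{prop}\label{energy}
For $1\le j\le k$, $\d\le T$, and $\mathbb H$-stopping times $S\le S'\le(S+\d)\wedge T$,
\begin{equation}\label{en}
\E\Big[\int_S^{S'}\th_j|\eta_t|_j^2\,dt\,\Big|\,\cH_S\Big]\le C(\d+s),\qquad
\E\big[|l^N_{S'}-l^N_S|^2\,\big|\,\cH_S\big]\le C(\d+s).
\end{equation}
\end{prop}

\begin{proof}
Denote the first conditional expectation by $e_j$. Since $\th_k$ is bounded, $e_k\le C\d$. For $j<k$ take $A=\sum ff^\top$, where $f$ runs over a basis of $\cB_j$. Then $\mathrm{tr}(\eta A\eta^\top)\ge|\eta|_j^2/C$. Multiply the trace of \eqref{key} by $\e\th_j$ and integrate over $(S,S']$. As $\e\th_j\le s$ and $\e\th_jN=\th_{j+1}$, we get $e_j\le Cs+Ce_{j+1}$. Downward induction proves the first bound. The second follows from \eqref{br} and the case $j=1$, since the drift and the jump rate of $l^N$ are bounded.
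\end{proof}

\begin{prop}\label{bracket}
For every $t\le T$,
\[
\E\Big|N\int_0^t\eta_uG(\mu_u)\eta_u^\top du-\th\int_0^tD(l^N_u)\Gamma(\mu_u)D(l^N_u)\,du\Big|\to0 .
\]
\end{prop}

\begin{proof}
Put $\Sigma_j=\th_j\int_0^t\eta_uA_j(\mu_u)\eta_u^\top du$. The first term in the statement is $\Sigma_1$. Since $\eta=D(l^N)\nu+O(|\pi-l^N\nu|)$, Lemma \ref{basic}(iii) shows that $\Sigma_k$ differs from the second term by $o(1)$ in $L^1$. It remains to prove that $\E|\Sigma_j-\Sigma_{j+1}|\to0$ for $j<k$.

{\it Step 1: constant weights.} Fix $A\in\cB_j^{\otimes2}$ and deterministic times $u<u'$. We claim that
\begin{equation}\label{const}
\E\Big|\int_u^{u'}\Big(\th_j\,\eta A\eta^\top-\th_{j+1}\,\eta\big(G(\mu)\odot\cR A\big)\eta^\top\Big)\Big|\le C\sqrt s .
\end{equation}
Multiply \eqref{key} by $\e\th_j$ and integrate. The boundary terms and the $O(1)$ term contribute $O(s)$. By \eqref{en}, the martingale term has second moment at most $C\e^2\th_j^2(1+N/\th_j)\le Cs^2$. The remaining error is bounded by a multiple of
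\[
\th_{j+1}|\eta|_j|\eta|_{j+1}\le\sqrt s\,\big(\th_j|\eta|_j^2+\th_{j+1}|\eta|_{j+1}^2\big),
\]
so \eqref{en} gives \eqref{const}.

{\it Step 2: freezing the population.} Take a grid $(u_r)$ of step $\d$ on $[0,t]$. On $[u_r,u_{r+1})$, replace $A_j(\mu_u)$ by $A_j(\mu_{u_r})$, both in $\Sigma_j$ and in $A_{j+1}(\mu_u)=G(\mu_u)\odot\cR A_j(\mu_u)$. Expand $A_j(\mu_{u_r})$ in a basis of $\cB_j^{\otimes2}$. The coefficients are bounded, so by \eqref{const} the two frozen integrals differ by at most $C\sqrt s/\d$ in $L^1$.

The cost of freezing is at most $C\sum_r\E[\omega_r\xi_r]$, where $\omega_r=\frac1N\sum_a\omega^a_r\le2$ and
\[
\xi_r=\int_{u_r}^{u_{r+1}}\chi_u\,du,\qquad \chi=\th_j|\eta|_j^2+\th_{j+1}|\eta|^2_{j+1}.
\]
Because \eqref{en} is a conditional estimate,
\[
\E\,\xi_r^2=2\,\E\int_{u_r}^{u_{r+1}}\chi_u\,\E\Big[\int_u^{u_{r+1}}\chi_v\,dv\,\Big|\,\cH_u\Big]du\le C(\d+s)^2 .
\]
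Lemma \ref{basic}(i) gives $\sum_r(\E\,\omega_r^2)^{1/2}\le C(\d^{-1}\sum_r\E\,\omega_r)^{1/2}\le C\d^{-3/4}$. Hence
\[
\E|\Sigma_j-\Sigma_{j+1}|\le C\sqrt s/\d+C(\d+s)\d^{-3/4}.
\]
Let $N\to\infty$ and then $\d\to0$.
\end{proof}

\subsection{Martingale problem}

\begin{thm}\label{mp}
In both cases {\rm(A)} and {\rm(B)}, the sequence $(l^N)$ satisfies Aldous' tightness criterion. For smooth $\psi$, the process
\[
\psi(l^N_t)-\psi(l^N_0)-\int_0^t\mathbb A^{\mu_u}\psi(l^N_u)\,du
\]
is the sum of an $\mathbb H$-martingale and a remainder that tends to $0$ in $L^1$ for each $t$.
\end{thm}

\begin{proof}
In case (A), Aldous' criterion follows from \eqref{en}. Apply It\^o's formula to $\psi(l^N)$. Proposition \ref{bracket} gives the limit of the bracket on every fixed interval. We must also insert the weight $\nabla^2\psi(l^N_u)$. Freeze it on a grid of step $\d$, as in Step 2 above. By \eqref{en} and Doob's inequality, the oscillation of $l^N$ on a grid interval has $L^2$ norm at most $C(\d+s)^{1/2}$. The cost of freezing is thus at most $C(\d+s)^{3/2}/\d$. Letting $N\to\infty$ and then $\d\to0$, we obtain the second order term in \eqref{gen}.

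The other terms in It\^o's formula are
\[
\Big(\pi\hat Q(\mu)\Lambda-\sum_K\big(\mathsf J^K\Lambda-|\mathsf J^K|\,l^N\big)\Big)\cdot\nabla\psi(l^N)+\sum_K|\mathsf J^K|\Big(\psi\big((\mathsf J^K\Lambda)^\circ\big)-\psi(l^N)\Big).
\]
By \eqref{norm}, this expression is Lipschitz in $\pi$ within each cell. At $\pi=l^N\nu$ it equals the rest of \eqref{gen}. Lemma \ref{basic}(iii) concludes.

In case (B), $l^N_t=\d_{\bar\a_t}$ jumps at a bounded rate. Moreover $\psi(l^N)=\pi(f)$, where $f=\psi(\d_c)$ on $\cM_c$. The claim follows from \eqref{KS} and Lemma \ref{basic}(ii), applied to $\varphi=\hat Q(m)f$.
\end{proof}

\section{Convergence of the value functions}\label{s4}

\subsection{Upper bound}

Fix a partition $\cD=\{t_0<\dots<t_n\}$ with mesh $h$. We postpone every switch to the next point of $\cD$. Thus $\hat I^a_t=I^a_{t_r}$ on $[t_r,t_{r+1})$, $\hat I^a_{0-}=I^a_{0-}$ and $\hat I^a_T=I^a_T$. Let $\hat Y^a=(\hat X^a,\hat I^a)$, with empirical measure $\hat\mu^N$, solve
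\[
d\hat X^a_t=\bar b(\ka_t,\hat Y^a_t,\hat\mu^N_t)\,dt+\sigma(\hat Y^a_t,\hat\mu^N_t)\,d\hat W^a_t,\qquad\hat X^a_0=X^a_0 .
\]
Let $\gamma^N_r$ be the empirical measure of the triples $(\hat X^a_{t_r},\hat I^a_{t_r-},\hat I^a_{t_r})$. By Assumption \ref{ass}(ii), $\sum_rg(\gamma^N_r)$ does not exceed the original switching cost.

The process $X^a$ solves the same equation without hats on $Y^a$ and $\mu^N$, with the additional drift $(\pi-l^N\nu)(\sigma\beta^a)$. The time during which $I^a\ne\hat I^a$ is at most $h$ times the number of switches of agent $a$. Lemma \ref{basic}(ii) and Gronwall's inequality give $\frac1N\sum_a\E|X^a_t-\hat X^a_t|^2\le Ch+o(1)$ for each $t$. Therefore
\begin{equation}\label{delay}
\limsup_N\E\Big[\int_0^T\cW(\mu^N_t,\hat\mu^N_t)\,dt+\cW(\mu^N_T,\hat\mu^N_T)\Big]\le C\sqrt h .
\end{equation}
If no agent switches, the same argument gives $\E\,\cW(\mu^N_t,\hat\mu^N_t)\to0$ for each $t$.

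\begin{prop}\label{lim}
Every subsequence has a further subsequence along which $(\mu^N,l^N,\hat\mu^N,\gamma^N)$ converges in law. The limit $(\mu,l,\hat m,\gamma)$ has the following properties.

{\rm(a)} $\hat m_{0-}=m^0$, $\gamma_r\in\Pi(\hat m_{t_r-})$ and $\hat m_{t_r}=\gamma_r^+$. Between the points of $\cD$, $\hat m$ solves \eqref{FP} with the cell $\ka(l_t)$.

{\rm(b)} $l_0=(l^0\1_K)^\circ$ with probability $l^0(K)$. On an extension of the probability space, $l$ solves \eqref{bel} with input $\mu$, for a filtration to which all four objects are adapted.

If no agent switches, then $\mu=\hat m$ and $(\hat m,l)$ solves \eqref{FP}--\eqref{bel}.
\end{prop}

\begin{proof}
The coefficients are bounded and the initial empirical measures converge. Hence the $\gamma^N_r$ and each $\mu^N_t$ are tight, and so is $\hat\mu^N$ as a continuous path on each interval of $\cD$. By Lemma \ref{basic}(i), $\mu^N$ is tight in $L^1([0,T];\cP(\bS))$. By Theorem \ref{mp}, $l^N$ is tight in the Skorokhod space, and its limits have no fixed jump times.

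In It\^o's formula for $\hat\mu^N(\varphi)$, the martingale has variance $O(1/N)$. Since $\ka(\cdot)$ is continuous on $\Delta_*$, property (a) follows.

The function $(m,l)\mapsto\mathbb A^m\psi(l)$ is bounded and continuous. Test the increments of the process in Theorem \ref{mp} against bounded continuous functionals of the past of all four objects, which are $\mathbb H$-adapted. In the limit, $\psi(l_t)-\int_0^t\mathbb A^{\mu_u}\psi(l_u)\,du$ is a martingale for their joint filtration. We take a predictable version of $\mu$. This identifies the semimartingale characteristics of $l$ \cite[Theorem II.2.42]{JS}.

We now use two representation theorems \cite[Theorems II.7.1$'$ and II.7.4]{IW}. On an extension of the space, a continuous martingale with bracket $\int\Phi^\top\Phi\,dt$ has the form $\int dB\,\Phi$. Likewise, a point process whose compensator is the image of $dt\,dz$ under a predictable map is the image of a Poisson measure under that map. Together they give (b). The last assertion follows from the remark after \eqref{delay}.
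\end{proof}

\begin{prop}\label{upper}
We have $\limsup_NV^N\le U_0^\cD(m^0,l^0)+Ch^{1/4}$.
\end{prop}

\begin{proof}
Take $1/N$-optimal strategies. The rewards are bounded and the costs are positive, so their expected number of switches per agent is bounded by a constant that depends only on the data. Condition the rewards on $\mathbb H$, and use Lemma \ref{basic}(ii) and \eqref{delay}. Along a subsequence that attains the upper limit, Proposition \ref{lim} gives
\begin{equation}\label{up}
\limsup_NV^N\le\E\Big[\int_0^T\bar F(\hat m_t,l_t)\,dt+\bar H(\hat m_T,l_T)-\sum_rg(\gamma_r)\Big]+C\sqrt h .
\end{equation}
The belief $l$ is driven by $\mu$ rather than by $\hat m$, and we now correct this. Solve \eqref{bel} from $l_0$ with the same noises and with input $\hat m_{t-}$. Call the solution $l'$, and let $\zeta$ be the first time the cells of $l$ and $l'$ differ. Before $\zeta$, put $m'=\hat m$ and use the plans $\gamma_r$. From $\zeta$ on, redefine $(m',l')$ to follow \eqref{FP}--\eqref{bel} with no switching.

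Then $(m',l')$ solves \eqref{FP}--\eqref{bel} between the points of $\cD$. It switches at those points by adapted plans, at a total cost of at most $\sum_rg(\gamma_r)$. By the Markov property and \eqref{DP}, its expected gain is at most $U^\cD_0(m^0,l^0)$. Lemma \ref{stab}(ii) and \eqref{delay} give $\sup_t\E|l_t-l'_t|+\P(\zeta\le T)\le Ch^{1/4}$. So the expectation in \eqref{up} exceeds that gain by at most $Ch^{1/4}$.
\end{proof}

\subsection{Learning the cell}

The upper bound used the cell process, which the planner does not see. We now show that this extra information is asymptotically worthless. In this subsection no agent switches, $m^0$ charges every mode, and $h\in(0,T]$ is fixed.

\begin{lem}\label{learn}
For each $t\in[0,h]$ there are $\cG_h$-measurable cells $\hat\ka^N$ with $\P(\hat\ka^N\ne\ka_t)\to0$.
\end{lem}

\begin{proof}
Decompose $\phi\in E$ as a sum of elements of the $E_i$. For each $i$, average $w_0\,dt+w_1\cdot dZ^a$ over the agents in mode $i$, with the weights of Assumption \ref{ass}(iii). Summing over $i$, we obtain a $\mathbb G$-adapted process
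\[
Z^\phi_u=\int_0^u\phi(\a_v)\,dv+\mathbb M^\phi_u,\qquad d\langle\mathbb M^\phi\rangle_u\le\frac CN\,du,
\]
where $\mathbb M^\phi$ is a martingale for the filtration \eqref{Fplus}.

Let $j=k-1$ and $c\not\sim_jc'$. Let $\tilde\a$ denote a chain with generator $\tilde Q$. Correlations are continuous in the time lags. Hence there are $\phi_1,\dots,\phi_j\in E$ and successive disjoint intervals $O_1,\dots,O_j$ in some $[0,\ell]$ such that
\[
\Theta(c):=\E_{\nu^c}\prod_{r=1}^j\int_{O_r}\phi_r(\tilde\a_v)\,dv\ \ne\ \Theta(c').
\]
Choose an interval $[t',t'+\d]\subset[0,h]$ containing $t$, and place in it $\lfloor\d/(\ell\e)\rfloor$ consecutive blocks of length $\ell\e$. For the block starting at $u$, compute
\[
\xi=\prod_{r=1}^j\frac1\e\int_{u+\e O_r}dZ^{\phi_r}.
\]
Our statistic is the average of $\xi$ over the blocks.

Let $\a'$ start from $\a_{t'}$ and follow only the fast clock. It agrees with $\a$ on $[t',t'+\d]$ outside an event of probability $C\d$, and its whole path is $\mathcal F^+_{t'}$-measurable. Define $\xi'$ like $\xi$, with $\a'$ in the drift of $Z^\phi$. Define $\xi''$ by deleting the martingales as well. By the ergodic theorem, the average of $\xi''$ differs from $\Theta(\bar\a_{t'})$ by $o(1)$ in probability.

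Each factor of $\xi'$ is the sum of a bounded $\mathcal F^+_{t'}$-measurable variable and a martingale increment with conditional variance at most $C/s$. The intervals are successive. Hence the variables $\xi'-\xi''$ form a martingale difference sequence, with second moments at most $C(1+s^{-j})$. Their average has second moment at most
\[
C\frac\e\d\,(1+s^{-j})=\frac C\d\Big(\e+\frac1{\th_{k-1}}\Big)\to0 .
\]
Compute one such statistic for each pair $c\not\sim_jc'$. Select a class whose vector of values $\Theta$ is nearest to the vector of statistics. Its cell equals $\ka_t$ with probability at least $1-C\d-o(1)$. Now let $\d\to0$ slowly.
\end{proof}

\begin{prop}\label{oracle}
We have $\E\big|\P(\bar\a_h\in\cdot\,|\,\cG_h)-l^N_h\big|\to0$.
\end{prop}

\begin{proof}
We use the elementary bound
\begin{equation}\label{proj}
\E\big|\xi-\E[\xi|\cA]\big|\le2\,\E|\xi-\xi'|\qquad\text{for every $\cA$-measurable }\xi' .
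\end{equation}
In case (B), the claim follows from \eqref{proj} and Lemma \ref{learn}. Assume (A), and take a grid $u_r=r\d$ with $n\d=h$. Put
\[
\cK_r=\cG_h\vee\sigma(\ka_{u_0},\dots,\ka_{u_n})\vee\cH_{u_r},\qquad\lambda_r=\P(\bar\a_h\in\cdot\,|\,\cK_r).
\]
Then $\lambda_n=l^N_h$. The variable $\lambda_0$ is a function of $Z$ and of finitely many cells. Substituting the estimators of Lemma \ref{learn} and using \eqref{proj}, we get $\E|\lambda_0-\P(\bar\a_h\in\cdot\,|\,\cG_h)|\to0$. It therefore suffices to show that
\begin{equation}\label{step}
\limsup_N\E|\lambda_{r+1}-\lambda_r|\le C\d^{3/2},
\end{equation}
since we may then sum over $r$ and let $\d\to0$. Write $u=u_r$, $u'=u_{r+1}$ and $\cA=\cH_u\vee\cG_{u'}\vee\sigma(\ka_{u'})$.

{\it Step 1: reduction to one interval.} Let $O$ consist of the increments of $Z$ on $[u',h]$ and the cells at the grid points after $u'$. Then $\cK_{r+1}=\cH_{u'}\vee\sigma(O)$ and $\cK_r=\cA\vee\sigma(O)$. Given the past of $(Z,\a)$ up to $u'$, the law of $(O,\bar\a_h)$ depends only on $\a_{u'}$ and on the $\cA$-measurable configuration $Y_{u'}$. Thus $\lambda_{r+1}$ and $\lambda_r$ are posteriors for the same kernel, with priors $\pi_{u'}$ and $\E[\pi_{u'}|\cA]$. Apply \eqref{norm} to the two unnormalized posteriors and integrate over the values of $O$. With \eqref{proj}, this gives
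\[
\E|\lambda_{r+1}-\lambda_r|\le2\,\E\big|\pi_{u'}-\E[\pi_{u'}|\cA]\big|\le4\,\E|\pi_{u'}-\xi|
\]
for every $\cA$-measurable $\xi$.

{\it Step 2: choice of $\xi$.} On the event that $\ka$ does not jump in $(u,u']$, the traces of $\cH_{u'}$ and $\cA$ coincide. On that event $\pi_{u'}$ therefore equals an $\cA$-measurable probability vector $\xi_0$. Set
\[
\xi=\xi_0\quad\text{if }\ka_{u'}=\ka_u,\qquad\qquad\xi=J_{\ka_{u'}}(\mu^N_u,l^N_u)^\circ\,\nu\quad\text{otherwise}.
\]
Two or more jumps occur with probability at most $C\d^2$. Let $S$ be the first jump of $\ka$ after $u$. Then
\begin{align*}
\E|\pi_{u'}-\xi|\le{}&C\d^2+\E|\pi_{u'}-l^N_{u'}\nu|+\E\big[\1_{S\le u'}|l^N_{u'}-l^N_S|\big]\\
&+\E\big[\1_{S\le u'}\big|l^N_S-J_{\ka_S}(\mu^N_u,l^N_u)^\circ\big|\big].
\end{align*}
The second term tends to $0$ by Lemma \ref{basic}(iii). The third is at most $C\d\sqrt{\d+s}$ by \eqref{en}. By the compensation formula and \eqref{norm}, the last is at most
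\[
2\,\E\int_u^{S\wedge u'}\sum_{K\ne\ka_u}\big|\mathsf J^K_t\Lambda-J_K(\mu^N_u,l^N_u)\big|dt
\le C\,\E\int_u^{u'}\big(|\pi_t-l^N_t\nu|+|l^N_t-l^N_u|+\cW(\mu^N_t,\mu^N_u)\big)dt .
\]
No agent switches, so $\E\,\cW(\mu^N_t,\mu^N_u)\le C\sqrt\d$. The right side is thus at most $C\d\sqrt{\d+s}+o(1)$, and \eqref{step} follows.
\end{proof}

Propositions \ref{lim} and \ref{oracle}, with the uniqueness in Lemma \ref{stab}(i), prove Theorem \ref{main}(ii).

\subsection{Lower bound}

\begin{prop}\label{lower}
For every partition $\cD$, we have $\liminf_NV^N\ge U_0^\cD(m^0,l^0)$.
\end{prop}

\begin{proof}
Allow the $N$ agents to switch only at the points of $\cD$. This is a Markov decision problem with finitely many dates and actions. Its state consists of the configuration $\mathbf y\in\bS^N$ and the planner's belief $p$ on $\cM$. Its value functions $v^N_r(\mathbf y,p)$ are Borel, are uniformly bounded, and satisfy Bellman's recursion. At the initial data, $V^N\ge v_0^N$.

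We prove by backward induction that
\begin{equation}\label{ind}
\liminf_Nv^N_r(\mathbf y^N,p^N)\ge U^\cD_r(m,l)
\end{equation}
for all sequences such that the empirical measure of $\mathbf y^N$ tends to $m$ and $p^N\Lambda\to l\in\Delta_*$.

Every $\gamma\in\Pi(m)$ is a limit of empirical measures of reassignments of the modes in $\mathbf y^N$. To see this, glue $\gamma$ to an optimal coupling of $m$ with the empirical measure of $\mathbf y^N$. Draw the new modes independently from the resulting kernel, and select good realizations by the law of large numbers. This proves \eqref{ind} for $r=n$.

Assume \eqref{ind} for $r+1$, and let $h=t_{r+1}-t_r$. For the moment allow any limit $l\in\Delta$. Take $\gamma\in\Pi(m)$ such that $\gamma^+$ charges every mode, and apply the corresponding reassignments. By Lemma \ref{basic}(ii) and Proposition \ref{lim}, the expected running reward over the next interval converges. By Theorem \ref{main}(ii), the empirical measure and the planner's belief about the class at the end of that interval converge in law to $(m_h,l_h)$, and $l_h\in\Delta_*$. Use Skorokhod's representation for this pair, and attach the full states by their conditional laws. The induction hypothesis and Fatou's lemma yield
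\begin{equation}\label{one}
\liminf_Nv^N_r(\mathbf y^N,p^N)\ge\big(\cT_hU^\cD_{r+1}\big)(\gamma^+,l)-g(\gamma),
\end{equation}
with the convention \eqref{ext}. Any plan is a limit of plans that charge every mode: give a small fraction of the population a uniformly chosen mode. By Lemma \ref{stab}(iii), \eqref{one} holds for all $\gamma\in\Pi(m)$. For $l\in\Delta_*$, maximizing over $\gamma$ proves \eqref{ind}.

For a general $l^0\in\Delta$, add a point $\d\in(0,t_1)$ to $\cD$. Apply \eqref{one} at time $0$ for this finer partition, with the plan that switches nobody. We get
\[
\liminf_NV^N\ge\big(\cT_\d M[\cT_{t_1-\d}U^\cD_1]\big)(m^0,l^0).
\]
By Lemma \ref{stab}(iii), the right side tends to $U_0^\cD(m^0,l^0)$ as $\d\to0$.
\end{proof}

Propositions \ref{upper} and \ref{lower} give, at $(m^0,l^0)$ and for every $\cD$,
\[
V_{k,\th}\le\liminf_NV^N\le\limsup_NV^N\le U_0^\cD+C|\cD|^{1/4}\le V_{k,\th}+C|\cD|^{1/4}.
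\]
This completes the proof of Theorem \ref{main}.

\subsection{Examples}

We show that every threshold occurs. Fix $n\ge2$. Let $\cM=\{0,\dots,n\}$, and let the classes $c=0,1$ consist of the even and the odd states. Take
\[
\nu^c(q)=2^{1-n}\binom nq\ \ (q\in\cM_c),\qquad\tilde Q=P-\mathrm{Id},\qquad\hat Q=0,\qquad dX^a=dZ^a=\Big(\a-\frac n2\Big)dt+dW^a .
\]
One may think of the $X^a$ as the returns of $N$ stocks. Their common trend oscillates quickly and has mean zero in both market classes.

Each stock is held in one of two positions, $\cN=\{0,1\}$. At time $T$ a position pays $1$ if it matches the class, so that $F=0$ and $H(c,m)=m(\R\times\{c\})$. A change of position costs $g\in(0,1)$. All stocks start in position $0$, and $l^0=(\frac12,\frac12)$.

\begin{prop}\label{ex}
In this model $k_*=n=|\cM|-1$. If $\e\to0$ and $N^n\e^{n-1}\to\th\in[0,\infty]$, then
\[
V^N\to\frac12+\frac{1-g}2\,\Phi\Big(\frac v2-\frac\ell v\Big)-\frac{1+g}2\,\Phi\Big(-\frac v2-\frac\ell v\Big),\qquad v^2=\frac{(n!)^2}{8^{\,n-1}}\,\th T,\quad\ell=\log\frac{1+g}{1-g}.
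\]
Here $\Phi$ is the standard normal distribution function, and the formula is extended by continuity. The limit increases strictly from $\frac12$ at $\th=0$ to $1-\frac g2$ at $\th=\infty$.
\end{prop}

\begin{proof}
We have $(\nu^0-\nu^1)(f)=2^{1-n}\sum_q(-1)^q\binom nqf(q)$. This vanishes for polynomials of degree less than $n$, and equals $\pm2^{1-n}n!$ for monic polynomials of degree $n$. Thus $P$ maps polynomials of degree less than $n$ to constants. Since $R_\tau=e^{-\tau}(\mathrm{Id}-P)$, the space $\cB_j$ consists of the polynomials of degree at most $j$, for $j\le n$. Hence $k_*=n$.

With $\beta(q)=q-n/2$, the recursion \eqref{rec} gives $A_j=2^{1-j}f_jf_j^\top$, where $f_1=\beta$ and $f_{j+1}=\beta\,(f_j-Pf_j)$. The polynomial $f_n$ is monic of degree $n$. For $k=n$ we obtain
\[
\Gamma_{00}-2\Gamma_{01}+\Gamma_{11}=2^{1-n}\big(2^{1-n}n!\big)^2=8^{1-n}(n!)^2 .
\]

Let $0<\th<\infty$. Then (A) holds with $k=n$, and there is one cell. Whatever the strategy, $z=l(1)$ solves $dz=vT^{-1/2}z(1-z)\,dB$ for a scalar Brownian motion $B$. It is therefore optimal to switch only at time $T$, and
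\[
V_{n,\th}=\E\max(1-z_T,z_T-g)=\tfrac12+\E\big((1-g)z_T-(1+g)(1-z_T)\big)^+ .
\]
The variable $z_T$ is the posterior in a test between two equally likely hypotheses, under which the log-likelihood ratio is normal with mean $\pm v^2/2$ and variance $v^2$. This gives the formula. Apart from the constant $\frac12$, it is a Black--Scholes call price with volatility $v$, so it increases strictly in $v$.

If $\th=\infty$, then (B) holds with $k=n+1$, and the value is $\frac12+\frac12(1-g)$. If $\th=0$, Remark \ref{all} reduces us to (A), either with $k<n$, or with $k=n$ and a zero limit. By Proposition \ref{contrast} the belief is constant in both cases, and the value is $\frac12$.
\end{proof}

Several thresholds can occur in one market. Take the disjoint union of these models for $n=2,\dots,n_0$. Add $n$ to the drift in the $n$th model, reward the position that matches the parity, and give all classes the same prior weight. The mean signal identifies $n$, and the parity in the $n$th model first shows at order $n$. Let $N=\e^{-r}$, where $r>0$ is not of the form $1-1/n$. Theorem \ref{main} gives
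\[
V^N\to\frac12+\frac{1-g}{2(n_0-1)}\,\#\Big\{2\le n\le n_0:\ 1-\frac1n<r\Big\}.
\]
The limiting value is a staircase in $r$, with steps at $\frac12,\frac23,\dots,1-\frac1{n_0}$.

Switching can also change the speed of learning. In the model of Proposition \ref{ex}, suppose that only stocks in position $1$ carry the signal, so that $\beta(q,i)=i\,(q-n/2)$. Then $\Gamma(m)$ is multiplied by $m(\R\times\{1\})^n$. At the critical scale, doubling the informative part of the population multiplies the rate of learning by $2^n$.

\section{Concluding remarks}\label{s5}

With a hidden regime, the two-time-scale reduction of a large switching problem depends on the size of the population. Under Assumption \ref{ass} and for identifiable classes, we have determined all of its subsequential limits. The variable $l$ of \cite{CLW} becomes a belief, and at the critical sizes its generator \eqref{gen} is of second order.

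Our model is narrower than that of \cite{CLW} in several respects. The data are bounded, the switching costs are constant, the volatility does not depend on the regime, and only the slow generator depends on the population. We have characterized the limit by dynamic programming, and have not proved a comparison principle for the associated second order obstacle equation. That question, and the rate of convergence in $N$, are left open.

\appendix

\section{Proof of Lemma \ref{stab}}\label{appA}

(i) Between jumps, \eqref{bel} is a Wonham equation on the simplex of the current cell, with coefficients polynomial in $l$. It preserves total mass one. Once the nonlinear factors are frozen, it is a linear system with diagonal noise and nonnegative off-diagonal drift, so it preserves positivity. The jump rates are bounded, and interlacing gives a unique strong solution.

For a fixed cell, \eqref{FP} is the forward equation of a McKean--Vlasov SDE with bounded Lipschitz coefficients. That SDE is well posed. Every continuous probability solution of a Fokker--Planck equation with bounded coefficients is the flow of marginals of a solution of the associated martingale problem \cite[Theorem 2.6]{Fig}. Hence \eqref{FP} has a unique solution. The system is solved by interlacing.

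(ii) Apply It\^o's formula up to $\zeta$ to $\Upsilon=(\d^2+\|l-l'\|_2^2)^{1/2}$. As a function of $l-l'$, it is $1$-Lipschitz and its Hessian is bounded by $1/\Upsilon$. In operator norm, $\|\Gamma(m)^{1/2}-\Gamma(m')^{1/2}\|^2\le\|\Gamma(m)-\Gamma(m')\|$. The second order term is therefore at most $C\Upsilon+C\cW(\mu,\mu')/\d$. By \eqref{norm},
\[
\int_0^\infty\big|\1_{z\le|J|}(J^\circ-l)-\1_{z\le|J'|}(J'^\circ-l')\big|\,dz\le4|J-J'|+|J|\,|l-l'| .
\]
So the drift and the jumps contribute at most $C\Upsilon+C\cW(\mu,\mu')$. For $\d\le1$, Gronwall's inequality gives
\[
\E\,\Upsilon_{t\wedge\zeta}\le C\Big(\d+\E|l_0-l_0'|+\frac1\d\,\E\int_0^{T\wedge\zeta}\cW(\mu_u,\mu'_u)\,du\Big).
\]
Optimize over $\d$, and use that $|l_\zeta-l'_\zeta|=2$ on $\{\zeta\le T\}$.

(iii) While the cells agree, a synchronous coupling gives $\cW(m_t,m'_t)^2\le C\cW(m_0,m_0')$. With (ii) and the absence of fixed jump times, this proves the continuity of $\cT_t\psi$. The sets $\Pi(m)$ are compact. They are upper hemicontinuous in $m$ by tightness, and lower hemicontinuous by gluing. Berge's maximum theorem gives the claim for $M[\cT_t\psi]$. \qed

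\section{Proof of Lemma \ref{basic}}\label{appB}

(i) On an interval of length $\d$, the expected oscillation of $X^a$ is at most $C\sqrt\d$. Each switch affects at most one interval. Finally, $\cW(\mu_u,\mu_{u_r})\le\frac1N\sum_ad_\bS(Y^a_u,Y^a_{u_r})$.

(ii) Note that $l^N\nu=\pi P$. For $f\in\R^\cM$, the function $\tilde f=-\int_0^\infty R_\tau f\,d\tau$ solves $\tilde Q\tilde f=f-Pf$. Let $\mathbb M$ be the martingale part of $\pi(\tilde f)$. By \eqref{KS},
\[
\int_u^{u'}(\pi_t-\pi_tP)(f)\,dt=O(\e)-\e(\mathbb M_{u'}-\mathbb M_u).
\]
The process $\pi(\tilde f)$ is bounded and has drift $O(1/\e)$. It\^o's formula for its square gives $\E\,\mathbb M_T^2\le C/\e$. The integral above is thus $O(\sqrt\e)$ in $L^2$, uniformly in $N$. Now freeze $(Y^a,\mu)$ on a grid of step $\d$ and use (i). The average $L^1$ norm of the integrals in the statement is at most $C(\sqrt\d+\sqrt\e/\d)$. These integrals are bounded, so the claim follows.

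(iii) By variation of constants in \eqref{KS},
\[
\pi_t-\pi_tP=\pi_0R_{t/\e}+\int_0^t\big(\pi_u\hat Q(\mu_u)\,du+d\mathbb M_u\big)R_{(t-u)/\e},
\]
where the vector martingale $\mathbb M$ satisfies $d\langle\mathbb M\rangle\le CN\,du$. Hence $\E|\pi_t-\pi_tP|^2\le C(e^{-t/(C\e)}+N\e)$, which tends to $0$ in case (A). \qed

\end{document}
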